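\documentclass[aps,pra,10pt,twocolumn,amsmath,amssymb,notitlepage]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\TVD}{TVD}
\DeclareMathOperator{\MD}{MD}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Avalanches of causal influence in every classical explanation\\ of a sparse Bell experiment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bell's theorem forces a classical causal model to contain one forbidden influence. We show that a model can be forced to contain an entire time ordering of them, even when almost no two stations share entanglement. From any bipartite nonlocal correlation, however weak, we build an experiment with $n$ stations, each holding $n^{o(1)}$ copies of it. In every deterministic model that reproduces the experiment with free settings, changing one setting changes on average at least $(\tfrac12-o(1))n$ of the other outcomes. Moreover, in almost every run the stations can be ordered so that almost every setting affects almost all later outcomes. This determines, up to a vanishing error, the whole Pareto front between the fit to the data, measurement dependence and all $n(n-1)$ nonlocal influences. The front is flat, its cross sections are linear ordering polytopes, and no nonsignaling data have a worse one.
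\end{abstract}

\maketitle

A classical account of a Bell experiment must misfit the data, correlate the settings with hidden variables, or let some setting affect a distant outcome \cite{Bell,WS}. Each of these failures can be measured, and one can be traded for another \cite{Hall,CKBG}. Harper \emph{et al.}~\cite{Harper} proposed to treat all of them together, as a multi-objective optimization with one objective for the fit and one for each forbidden influence. They named the resulting Pareto front the edge of reality. For two stations and one or two forbidden arrows, their evolutionary search returned fronts that look flat, and they pointed to experiments with more stations as a next step.

With $n$ stations a new question appears. There are $n(n-1)$ possible influences of a setting on a distant outcome, and Bell's theorem demands only one. How many can quantum theory demand, and in what pattern? Many influences are certainly needed if every pair of stations runs its own Bell test, but then each influence has been paid for with entanglement. When every station shares entanglement with only a few others, one might expect a classical model in which a change of setting disturbs only a few outcomes.

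Here we show that this expectation fails as badly as it can. We construct a sparse experiment in which the stations never communicate, and each merely uses its own earlier results to choose its later measurements. Every classical explanation of it contains an avalanche: a change of one setting reaches, on average, half of all stations. The pattern of the avalanche is also forced. Any nonsignaling data can be explained by putting the stations in a time order and letting each setting affect all later outcomes. For our experiment, \emph{every} explanation contains such an order, apart from a vanishing fraction of pairs. This solves the optimization problem asymptotically, for all objectives at once. Any bipartite source that violates a Bell inequality suffices for the construction.

The paper is organized as follows. Sections~\ref{sec:models} and~\ref{sec:relax} define the models and the objectives. Section~\ref{sec:bounds} states the bounds, and Section~\ref{sec:exp} describes the experiment. Section~\ref{sec:edge} reads off the Pareto front. Section~\ref{sec:aval} explains the mechanism and its relation to earlier work, and Section~\ref{sec:disc} discusses what remains open. The proofs are in the appendices. Logarithms are to base two, and $[n]=\{1,\dots,n\}$.

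\section{Causal models for many stations}\label{sec:models}

Station $i\in[n]$ receives a setting $x_i\in[q]$ and produces an outcome $a_i$ in a finite set. The settings are independent and uniform, so the data are $F(a,x)=q^{-n}F(a|x)$, where $x=(x_1,\dots,x_n)$ and $a=(a_1,\dots,a_n)$. The data are \emph{nonsignaling} if the marginal of every set of stations depends only on the settings of that set.

A \emph{model} $M$ has a hidden variable $\lambda$ and the form
\begin{equation}\label{eq:model}
\Pr(a,x,\lambda|M)=\Pr(x,\lambda)\prod_{j=1}^n p_j(a_j|x,\lambda).
\end{equation}
The responses $p_j$ are specified for all $x$ and may depend on all settings. The variable $\lambda$ has arbitrary range and may be correlated with $x$. The model is \emph{deterministic} if every response is a point mass.

This form covers every classical causal network on the settings, the outcomes and any number of hidden nodes. Write each node as a function of its parents and of a noise term \cite{Pearl}, and let $\lambda$ collect the noise terms of all nodes other than the settings. Each outcome is then a function of $x$ and $\lambda$. Arrows between outcomes, and paths from a setting through hidden nodes, appear as dependence of $a_j$ on distant settings. Arrows into the settings appear in $\Pr(x,\lambda)$. Our lower bound holds for every such functional representation.

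\section{Relaxing every assumption at once}\label{sec:relax}

Let $\|\cdot\|$ denote total variation distance, normalized as half the $1$-norm. The misfit and the measurement dependence of a model are
\begin{align}
\TVD(M)&=\|\Pr(a,x|M)-F(a,x)\|,\\
\MD(M)&=\|\Pr(x,\lambda)-q^{-n}\Pr(\lambda)\|.
\end{align}
Up to normalization, and for uniform settings, these are the measures of Refs.~\cite{Harper} and~\cite{CKBG}. For $i\ne j$, the influence of $x_i$ on $a_j$ is
\begin{equation}\label{eq:C}
C_{i\to j}(M)=\E\,\|p_j(\cdot|x,\lambda)-p_j(\cdot|x',\lambda)\|.
\end{equation}
Here $x$ is uniform and independent of $\lambda$, and $x'$ is obtained from $x$ by redrawing $x_i$ uniformly. We write $\bar C(M)$ for the mean of $C_{i\to j}(M)$ over the $n(n-1)$ ordered pairs.

In a deterministic model, $C_{i\to j}$ is the probability that redrawing $x_i$ changes $a_j$, by whatever causal path. Thus $(n-1)\bar C$ is the expected number of distant outcomes changed by redrawing a random setting. Equation~\eqref{eq:C} takes an average where Ref.~\cite{Harper} takes a maximum. A lower bound on it remains valid if one maximizes over $x$, $x'$ or $\lambda$ instead.

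The problem is to minimize $\TVD$, $\MD$ and all the $C_{i\to j}$ simultaneously. Its solution will involve the \emph{linear ordering polytope} $\mathcal L_n$. For an order $\pi$ of the stations, let $\Pi^\pi_{ij}=1$ if $i$ precedes $j$, and $\Pi^\pi_{ij}=0$ otherwise. Then $\mathcal L_n$ is the convex hull of the matrices $\Pi^\pi$.

\section{Analytical bounds}\label{sec:bounds}

We begin with the familiar explanation by a time order, mixed with the two other ways of evading Bell's theorem.

\begin{proposition}\label{prop:upper}
Let $F$ be nonsignaling, let $\Pi\in\mathcal L_n$, and let $\tau,\nu\ge0$ with $\tau+\nu\le1$. There is a deterministic model with $\TVD\le\tau$, $\MD\le\nu$ and $C_{i\to j}\le(1-\tau-\nu)\Pi_{ij}$ for all $i\neq j$.
\end{proposition}

Our main result is a converse. A \emph{box} is a bipartite nonsignaling distribution $Q(o,o'|s,s')$ with finitely many inputs and outputs. It is \emph{nonlocal} if it has no local hidden variable model. In a \emph{wiring} of $Q$, the two ports of each of several independent copies of $Q$ are handed to stations. Two stations that share a copy are \emph{partners}. The copies are used in prescribed rounds. The input to a port is a function of the setting of its station and of the outputs obtained at that same station in earlier rounds. The outcome of a station is the list of all its outputs. Thus $F(a|x)$ is a product with one factor $Q(o,o'|s,s')$ for each copy, the inputs being computed from $(x,a)$. A wiring is nonsignaling, and it is a quantum experiment whenever $Q$ is quantum.

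\begin{theorem}\label{thm:main}
For every nonlocal box $Q$ there are constants $c$ and $n_0$ with the following property. For all integers $r\ge2$ and $L\ge1$ with $n=r^L\ge n_0$, there is a wiring of $Q$ on $n$ stations in which each station has at most $r(\log n)^c$ partners and at most
\begin{equation}\label{eq:size}
r\,(\log n)^{c(L+\log\log n)}
\end{equation}
ports and setting bits, and for which the following hold. Let $M$ be any model, and put $\omega=1-\TVD(M)-\MD(M)$.

(i) There is a $\Pi\in\mathcal L_n$ such that
\begin{equation}\label{eq:main}
\sum_{i\ne j}\max\{0,\ \omega\,\Pi_{ij}-C_{i\to j}(M)\}\le\frac{n^2}{\log n}.
\end{equation}

(ii) Suppose that $M$ is deterministic, and draw $\lambda$ and an independent uniform $x$. With probability at least $\omega-1/\log n$, there is an order of the stations such that, for all but $n^2/\log n$ of the pairs in which $i$ precedes $j$, redrawing $x_i$ changes $a_j$ with probability at least $1-1/\log n$.
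\end{theorem}

Two choices of $r$ are of particular interest. For $r=L^L$, each station holds only
\begin{equation}\label{eq:subpoly}
2^{O(\sqrt{\log n\,\log\log n})}=n^{o(1)}
\end{equation}
ports and setting bits. For $r=2$, each station holds more ports but has only $(\log n)^{O(1)}$ partners. The second statement is optimal up to the power of the logarithm.

\begin{proposition}\label{prop:degree}
A wiring in which each station has at most $\Delta$ partners has a deterministic model with $\TVD=\MD=0$ and $\sum_{j\neq i}C_{i\to j}\le e^{\Delta}$ for every $i$.
\end{proposition}

The propositions are proved in Appendix~\ref{app:upper}, and Theorem~\ref{thm:main} in Appendices~\ref{app:exp} and~\ref{app:lower}.

\section{A Bell experiment with feed-forward}\label{sec:exp}

By duplicating inputs, we may assume that both ports of $Q$ have input set $[m]$, where $m\ge2$. The local boxes form a closed set, so there is a $\rho>0$ such that each of them differs from $Q$ by more than $\rho$ in some entry. Let $h$ be the least power of two with $h\ge\log n$, and set
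\begin{equation}\label{eq:par}
\begin{gathered}
\beta=h^{-3},\quad \delta=\beta^6,\quad d=3\beta^{-4},\\
\kappa=\log(1/\beta),\quad T=L+\kappa,\\
\gamma_T=\delta,\quad \gamma_{t-1}=\gamma_t^{4m^2},\\
K_t=\gamma_t^{-3m^2-1},\quad q=1/\gamma_0 .
\end{gathered}
\end{equation}
The experiment has rounds $t=1,\dots,T$. The \emph{record} $z_j^t$ of station $j$ consists of $x_j$ and all its outputs in the first $t$ rounds. We encode it as a string of $\ell_t$ bits, with $\ell_0=\log q$. Three ingredients specify a round. Their existence is proved in Lemma~\ref{lem:exist}.

\paragraph{Links.} Divide $[n]$ into consecutive \emph{level-$t$ blocks} of size $r^{\min\{t,L\}}$, and let $B_t(i)$ be the one containing $i$. Thus $B_0(i)=\{i\}$, and $B_t(i)=[n]$ for $t\ge L$. For every ordered pair $(U,U')$ of level-$(t-1)$ blocks inside a common level-$t$ block, including $U=U'$, take a $d$-regular bipartite multigraph from $U$ to $U'$ with the following property.

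\smallskip
(A) For any subsets of $U$ and $U'$ of relative size at least $\beta$, a fraction at least $\beta^2/2$ of the edges go from the first subset to the second.
\smallskip

The edges are the \emph{links} of round $t$. A link may have both ends at one station. Each station is the first end of $E_t$ links and the second end of $E_t$ links, where $E_t=rd$ for $t\le L$ and $E_t=d$ for $t>L$. It numbers the ends of each kind by $e\in[E_t]$.

\paragraph{Labels.} At an end numbered $e$, station $j$ computes the \emph{label} $g^t_e(z_j^{t-1})$, a string of
\begin{equation}\label{eq:b}
b_t=\lceil 8\ell_{t-1}/(\delta E_t)\rceil+4\ell_0/\delta
\end{equation}
bits. The maps $g_e^t$ have the following property.

\smallskip
(B) For any sets $S_1,\dots,S_{E_t}$ of at most $K_t$ labels each, at most $8K_t/\delta$ strings $z$ satisfy $g^t_e(z)\in S_e$ for $\delta E_t$ or more values of $e$.

\paragraph{Bell tests.} Each link carries $2m^{2m+1}b_t$ \emph{batches} of $h^2$ copies of $Q$. If the labels at its ends are $u$ and $u'$, every copy in batch $p$ receives the inputs $\phi_p(u)$ and $\phi'_p(u')$. These maps into $[m]$, which also depend on $t$, have the following property.

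\smallskip
(C) For any two sets of $m$ labels each, there is a $p$ such that $\phi_p$ maps the first set onto $[m]$ and $\phi'_p$ maps the second onto $[m]$.
\smallskip

This completes the wiring. A link \emph{passes} if, in every batch $p$, the empirical frequency of every output pair $(o,o')$ is within $\rho$ of $Q(o,o'|\phi_p(u),\phi'_p(u'))$. Any pair $(x,a)$ determines all records, labels and outputs, and we call it \emph{valid} if all links pass. The only feature of the data used in the lower bound is that they are valid with high probability.

\section{Shape of the edge of reality}\label{sec:edge}

For this experiment, Proposition~\ref{prop:upper} and Theorem~\ref{thm:main} identify the Pareto front with the set of vectors
\begin{equation}\label{eq:front}
(\TVD,\MD,C)=\bigl(\tau,\ \nu,\ (1-\tau-\nu)\Pi\bigr),
\end{equation}
where $\Pi\in\mathcal L_n$, $\tau,\nu\ge0$ and $\tau+\nu\le1$. Precisely, every vector in this set is matched or bettered by a model. Conversely, every model is matched or bettered by a vector in the set, apart from an error of $n^2/\log n$ summed over all influences.

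The entries of each $\Pi\in\mathcal L_n$ sum to $n(n-1)/2$. Hence every model obeys
\begin{equation}\label{eq:plane}
\TVD+\MD+2\bar C\ \ge\ 1-\frac{3}{\log n},
\end{equation}
while the value $1$ can be achieved for any nonsignaling data. The tradeoff is therefore asymptotically linear.

The theorem also says which influences can be exchanged for which. Give the influence $i\to j$ a price $w_{ij}\in[0,1]$. Among models with $\TVD\le\tau$ and $\MD\le\nu$, the least total cost $\sum w_{ij}C_{i\to j}$ is within $n^2/\log n$ of
\begin{equation}\label{eq:price}
(1-\tau-\nu)\min_\pi\sum_{i\ne j}w_{ij}\Pi^\pi_{ij}.
\end{equation}
For example, split the stations into three nearly equal groups. Allow all influences within a group, and from each group to the next around a cycle. Every pair of stations is then joined by an allowed influence. But in any order, a triple with one station from each group contains a pair whose earlier member may not influence its later one. There are thus at least $\lfloor n/3\rfloor^2$ such pairs, and Eq.~\eqref{eq:price} shows that a model of this kind has $\TVD+\MD\ge1-O(1/\log n)$.

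The strength of the source enters only through $c$ and $n_0$. Wirings of a local box need no influence at all, whereas any nonlocal box produces the front~\eqref{eq:front}. For the photon pairs of Ref.~\cite{Harper}, any coherence parameter above $\sqrt2-1$ suffices.

Finally, we can count individual bits. Take $r=L^L$, so that the whole experiment uses $N=n^{1+o(1)}$ copies of $Q$. A setting can be redrawn one bit at a time, and it has $n^{o(1)}$ bits. So in every deterministic model with $\TVD+\MD\le0.99$, flipping \emph{one} random bit of one setting changes on average $N^{1-o(1)}$ distant outcomes.

\section{The avalanche}\label{sec:aval}

\subsection{Overview of the argument}

Fix the hidden variable and the settings. Let $D_t(i)$ be the set of stations whose record after round $t$ reacts to a change of $x_i$. Suppose that a link of round $t$ joins $j\in D_{t-1}(i)$ to $j'\in D_{t-1}(i')$. Then $x_i$ steers one input of a Bell test and $x_{i'}$ steers the other. To pass that test, the model must let $x_i$ reach $j'$ or let $x_{i'}$ reach $j$. An influence that the model introduced to explain one round has become a measurement choice in the next, and so creates further influences.

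The links form expanders, so one of the two sets must be almost entirely taken over by the other setting. This compares almost any two stations in a block, as in a tournament. A tournament has a small dominating set. We use this to show, level by level, that no large set of stations can avoid influencing itself. The last $\kappa$ rounds merge the influence of a dominating set into that of a single station. Every set of stations, apart from a few exceptional ones, then has a member that influences nearly all of it. Removing such members one after another produces the order.

\subsection{Earlier work and design choices}

Multipartite nonlocality has mostly been graded by asking which groups of stations must communicate \cite{Svet,JLM,Bancal}. Connected networks of pure entangled pairs are genuinely multipartite nonlocal \cite{CPV}, and wirings can activate this property \cite{UWB}. Other results show that influence must travel far, on graph states \cite{Barrett} and in shallow circuits \cite{BGK}. Influence can cross every cut and travel far while involving only $O(n)$ pairs, so these conclusions do not give an avalanche. We know of no earlier result that forces a constant average influence in a sparse network.

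Chaves, Cavalcanti and Aolita \cite{CCA} classified multipartite causal structures by their arrows from settings to outcomes, and obtained strong forms of nonlocality by placing a Bell test on each pair of three stations. Any such wiring with a single round has a model in which a setting affects only the partners of its station (Appendix~\ref{app:upper}). With $N$ copies in total, it therefore forces at most $\min\{2N/n,n\}\le\sqrt{2N}$ changed outcomes on average, against $N^{1-o(1)}$ here.

The closest precedent for our construction is the iterated CHSH and GHZ problems of Balliu \emph{et al.}~\cite{Balliu}. From them we take the idea of feeding the outputs of one nonlocal game into the next, played with a different neighbor. They prove that classical distributed algorithms need $\Omega(\Delta)$ rounds of communication on graphs of degree $\Delta$. Our models know the network and all settings, and we bound how many outcomes must actually change. The sensitivity of a randomized algorithm is often measured by coupling its outputs on two neighboring inputs, and in that sense nonsignaling distributions are insensitive \cite{FY}. The avalanche arises because a hidden variable must couple all settings at once.

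Several tools are standard. Property (B) is list recoverability \cite{GUV}. It lets a station spread its record over its links, whereas using the whole record on every link would multiply its length by $r$ in each round. We also use the counting argument of K\H{o}v\'ari, S\'os and Tur\'an \cite{KST}, greedy domination in tournaments \cite{MV}, and sampling by exponential clocks \cite{LEG}. The path count behind Proposition~\ref{prop:degree} is that of Nguyen and Onak \cite{NO}.

\section{Discussion}\label{sec:disc}

Deterministic completions of quantum theory are known to conflict with Lorentz covariance \cite{Hardy,Gisin}, and Bohmian models respond by postulating a preferred foliation of spacetime \cite{Durr}. Theorem~\ref{thm:main}(ii) assumes no spacetime structure, yet finds an approximate global order among the counterfactual dependences of any deterministic model. That order may vary with $\lambda$ and $x$, and a model may have further influences running against it. Almost all of the forced influences connect stations that share no source, and none is visible in the data.

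The result has limits. It is asymptotic, with constants far beyond experimental reach, and its ingredients are chosen at random. It controls the influences in sum, so it says nothing about one prescribed pair, nor about the two-station fronts computed in Ref.~\cite{Harper}. It concerns total effects, which a model may transmit along chains of direct arrows between partners.

The main open question is how small the stations can be. For wirings, the number of ports needed per station lies between $\Omega(\log n)$ and the bound~\eqref{eq:subpoly}. For multipartite entangled states Proposition~\ref{prop:degree} does not apply, and we do not know how large an avalanche can be forced with one qubit per station.

\appendix
\onecolumngrid

\section{Derivation of the upper bounds in Section~\ref{sec:bounds}}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Fix an order $\pi$, and generate the outcomes in that order. Each is drawn from its conditional distribution given the earlier ones, using a uniform random number stored in $\lambda$. Since $F$ is nonsignaling, the conditional distribution of $a_j$ involves only the settings of $j$ and its predecessors. This deterministic model reproduces $F$ with $\MD=0$ and $C_{i\to j}\le\Pi^\pi_{ij}$.

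Now let $\lambda$ also select one of three branches. With probability $1-\tau-\nu$, use the model above with a random order satisfying $\E\,\Pi^\pi=\Pi$. With probability $\nu$, let $\lambda$ contain a sample from $F(a,x)$, which dictates the settings and the outcomes. With probability $\tau$, use independent uniform settings and constant outcomes. In the last two branches the responses depend on $\lambda$ alone, so they add no influence. Only the second branch contributes to $\MD$, and only the third to $\TVD$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:degree}]
Let $\lambda$ contain a uniformly random order of the stations and a uniform random number for each port. In that order, each station runs through all its rounds. For each copy of $Q$, the port that is reached first draws its output from its marginal, which depends only on its own input. The other port draws from the conditional distribution given both inputs and the first output. The product of these probabilities is $F(a|x)$.

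The pair $(x_j,a_j)$ is a function of $x_j$, of $\lambda$, and of the corresponding pairs of the earlier partners of $j$. So a change of $x_i$ can alter $a_j$ only if a path of partners from $i$ to $j$ increases in the order. At most $\Delta^k$ paths with $k$ edges start at $i$, and each is increasing with probability $1/(k+1)!$. Hence $\sum_{j\ne i}C_{i\to j}\le\sum_{k\ge1}\Delta^k/(k+1)!\le e^\Delta$.
\end{proof}

If the wiring has a single round, every input is a function of one setting. In this same model, $x_i$ then affects only station $i$ and its partners, as claimed in Section~\ref{sec:aval}.

\section{Properties of the experiment in Section~\ref{sec:exp}}\label{app:exp}

From now on $n$ is large in terms of $Q$ alone. Since $L\le h$, we may assume that $T\le2h$, $\kappa T\beta\le1$ and $8m^2\delta<1$. Together with $\gamma_t\le\delta$ and $m\ge2$, Eq.~\eqref{eq:par} then gives
\begin{equation}\label{eq:ineqs}
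\frac{m^2}{K_t}<\gamma_t^{3m^2}\le(\delta\gamma_t^2)^{m^2},\qquad
8K_t\gamma_{t-1}=8\gamma_t^{m^2-1}\le\delta^2,\qquad K_t\le q .
\end{equation}
We use Hoeffding's inequality in the following form \cite{Hoeff}. If $X$ counts the marked items in a sample of size at most $k$, drawn with or without replacement, then $\E\, e^{\theta(X-\E X)}\le e^{\theta^2k/8}$ for all real $\theta$. Consequently, a sum of independent counts of total sample size at most $k$ falls below its mean by $y$ or more with probability at most $e^{-2y^2/k}$, and likewise above.

\begin{lemma}\label{lem:exist}
Graphs and maps with properties (A), (B) and (C) exist.
\end{lemma}

\begin{proof}
(A) Let $k=|U|=|U'|$, and take the union of $d$ independent uniform perfect matchings. For two fixed subsets of size at least $\beta k$, the number of edges between them has mean at least $\beta^2dk$. It is below $\beta^2dk/2$ with probability at most $e^{-\beta^4dk/2}=e^{-3k/2}<4^{-k}$. There are at most $4^k$ pairs of subsets.

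(B) Drop the index $t$, write $\ell=\ell_{t-1}$, and choose all values $g_e(z)$ independently and uniformly. By Eqs.~\eqref{eq:b} and~\eqref{eq:ineqs}, we have $K\le2^{b/2}$, $b\ge4/\delta$ and $\ell\le\delta Eb/8$. It suffices to treat sets $S_e$ of size exactly $K$, and there are at most $2^{bKE}$ choices of these. For a fixed choice, a given $z$ has $g_e(z)\in S_e$ for at least $\delta E$ values of $e$ with probability at most
\[
2^E(K2^{-b})^{\delta E}\le2^{E-\delta Eb/2}\le2^{-\delta Eb/4}.
\]
These events are independent for distinct $z$. Let $k=\lfloor8K/\delta\rfloor+1$. The probability that some choice of sets admits $k$ such strings is at most $2^{bKE}\,2^{\ell k}\,2^{-\delta Ebk/4}\le2^{bE(K-\delta k/8)}<1$.

(C) Choose all the maps independently and uniformly. For two fixed sets of $m$ labels, a given $p$ works with probability at least $m^{-2m}$. So all $2m^{2m+1}b$ values of $p$ fail with probability at most $e^{-2mb}$. There are at most $2^{2mb}$ pairs of sets.
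\end{proof}

\begin{lemma}\label{lem:size}
The experiment obeys the bounds on partners, ports and setting bits in Theorem~\ref{thm:main}. A sample from $F(a,x)$ is valid with probability at least $1-h^{-2}$.
\end{lemma}

\begin{proof}
A station has at most $2Trd\le12rh^{13}$ partners. In round $t$ it uses $4m^{2m+1}h^2E_tb_t$ ports, each of which adds a constant number of bits to its record. Equation~\eqref{eq:b} gives $E_tb_t\le(8\ell_{t-1}+5rd\ell_0)/\delta$. Hence $\ell_t+r\ell_0\le h^{c'}(\ell_{t-1}+r\ell_0)$ for a constant $c'$. Since $\ell_0=18(4m^2)^T\log h$, it follows that $\ell_T\le r\,h^{O(T)}$. This bounds the number of ports and of setting bits, and it has the form~\eqref{eq:size} because $h\le2\log n$.

Given the settings and the earlier rounds, the $h^2$ output pairs in a batch are independent samples from the distribution with which they are compared. Each empirical frequency is therefore off by more than $\rho$ with probability at most $2e^{-2\rho^2h^2}$. There are at most $n\ell_T=2^{O(h\log h)}$ batches, so a union bound proves the second claim.
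\end{proof}

The nonlocality of $Q$ enters only through the next lemma.

\begin{lemma}\label{lem:grid}
Consider one link. Take $m$ distinct labels $u_1,\dots,u_m$ for its first end and $m$ distinct labels $u'_1,\dots,u'_m$ for its second end. To each of these $2m$ labels attach a list of outputs for the ports at that end. Then the link fails for at least one of the $m^2$ combinations.
\end{lemma}

\begin{proof}
By (C), after reindexing, there is a batch $p$ with $\phi_p(u_s)=s$ and $\phi'_p(u'_s)=s$ for all $s\in[m]$. Define a local box whose hidden variable is a uniform position in this batch. On input $s$, its first port returns the output at that position in the list attached to $u_s$. Its second port does the same with the lists attached to the $u'_s$. The probabilities of this box on inputs $(s,s')$ are the empirical frequencies of batch $p$ in the combination $(u_s,u'_{s'})$. If all combinations passed, a local box would be within $\rho$ of $Q$ in every entry.
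\end{proof}

\section{Derivation of the lower bound in Section~\ref{sec:bounds}}\label{app:lower}

In Lemmas~\ref{lem:label}--\ref{lem:order} we fix an arbitrary function $f$ from settings to outcomes. Let $G$ be the set of $x$ for which $(x,f(x))$ is valid. Through $f$, all records and labels become functions of $x$, defined also outside $G$. Probabilities refer to uniform $x$.

The \emph{$i$-line} through $x$ consists of the $q$ setting vectors that agree with $x$ outside coordinate $i$. A function of the settings is \emph{$\gamma$-rare at $(x,i)$} if its value at $x$ is taken on a fraction at most $\gamma$ of this line. Define
\begin{equation}
D_t(x,i)=\{j\in[n]:\ z_j^t\text{ is $\gamma_t$-rare at }(x,i)\}.
\end{equation}
We have $i\in D_0(x,i)$, because $z_i^0=x_i$ and $\gamma_0=1/q$. We also have $D_{t-1}(x,i)\subseteq D_t(x,i)$, because $z_j^t$ determines $z_j^{t-1}$ and $\gamma_{t-1}\le\gamma_t$. For $j\ne i$, the statement $j\in D_T(x,i)$ says that redrawing $x_i$ changes $f_j(x)$ with probability at least $1-\delta$.

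We first show that a rare record usually yields rare labels.

\begin{lemma}\label{lem:label}
Fix a round $t$ and stations $i,j$. Let $e\in[E_t]$ be uniform and independent of $x$. The probability that $j\in D_{t-1}(x,i)$, but the label $g_e^t(z_j^{t-1})$ is not $(1/K_t)$-rare at $(x,i)$, is at most $2\delta$.
\end{lemma}

\begin{proof}
Fix an $i$-line. Let $S_e$ be the set of values that $g_e^t(z_j^{t-1})$ takes on more than a fraction $1/K_t$ of it, so that $|S_e|\le K_t$. By (B), at most $8K_t/\delta$ strings $z$ have $g^t_e(z)\in S_e$ for $\delta E_t$ or more values of $e$. The points where $z_j^{t-1}$ is $\gamma_{t-1}$-rare and equals one of these strings form a fraction at most $8K_t\gamma_{t-1}/\delta\le\delta$ of the line. At every other point where $z_j^{t-1}$ is $\gamma_{t-1}$-rare, the label lies in $S_e$ for less than a fraction $\delta$ of the $e$.
\end{proof}

The next lemma is Bell's theorem for a link whose inputs are steered by two other stations.

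\begin{lemma}\label{lem:plane}
Fix distinct stations $i,i'$ and a link of round $t$ from $j$ to $j'$, with labels $u(x)$ and $u'(x)$. Let $S$ be the set of $x\in G$ such that
\begin{enumerate}
\item[(a)] $u$ is $(1/K_t)$-rare at $(x,i)$ and $u'$ is $(1/K_t)$-rare at $(x,i')$;
\item[(b)] $j\notin D_t(x,i')$ and $j'\notin D_t(x,i)$.
\end{enumerate}
Then $\Pr[x\in S]\le\delta$.
\end{lemma}

\begin{proof}
Suppose not. Then the settings other than $y=x_i$ and $y'=x_{i'}$ can be fixed so that $S$ has density greater than $\delta$ in the plane of pairs $(y,y')$.

For each $y$, consider the values that $z_j^t(y,\cdot)$ takes for more than a fraction $\gamma_t$ of the $y'$. There are at most $1/\gamma_t$ of them. Choose one uniformly and call it $\zeta(y)$; if there is none, choose $\zeta(y)$ arbitrarily. Independently choose $\zeta'(y')$ from the values of $z_{j'}^t(\cdot,y')$ in the same way. Let $S'$ be the set of points of $S$ in the plane at which $z_j^t=\zeta(y)$ and $z_{j'}^t=\zeta'(y')$. By (b), each point of $S$ in the plane belongs to $S'$ with probability at least $\gamma_t^2$. We may therefore fix $\zeta$ and $\zeta'$ so that $S'$ has density at least $\delta\gamma_t^2$. On $S'$, the label and outputs at the first end of the link are functions of $y$ alone, since the record $z_j^t$ determines them. Those at the second end are functions of $y'$ alone.

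Draw $y_1,\dots,y_m,y'_1,\dots,y'_m$ independently and uniformly. By Jensen's inequality, applied twice, the probability that all $m^2$ points $(y_s,y'_{s'})$ lie in $S'$ is
\[
\E_{y'_1,\dots,y'_m}\Bigl(\E_y\prod_{s'}1_{S'}(y,y'_{s'})\Bigr)^m
\ge\Bigl(\E_y\bigl(\E_{y'}1_{S'}(y,y')\bigr)^m\Bigr)^m
\ge(\delta\gamma_t^2)^{m^2}.
\]
For $s\ne s'$, condition (a) shows that the event that $(y_s,y'_1)\in S$ and $u(y_{s'},y'_1)=u(y_s,y'_1)$ has probability at most $1/K_t$. The same holds for $u'$, with the two coordinates exchanged. So the probability that all $m^2$ points lie in $S'$ and a label is repeated at either end is at most $m^2/K_t$.

By Eq.~\eqref{eq:ineqs}, some $m\times m$ grid lies in $S'$ and has $m$ distinct labels at each end. The link passes at all its points, because $S'\subseteq G$. This contradicts Lemma~\ref{lem:grid}.
\end{proof}

For a given $x$ and stations $i,i'$ in a common level-$t$ block, write $i\preceq_t i'$ if
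\begin{equation}\label{eq:prec}
\bigl|\bigl(D_{t-1}(x,i)\cap B_{t-1}(i)\bigr)\setminus D_t(x,i')\bigr|\le\beta\,|B_{t-1}(i)|.
\end{equation}
This relation is reflexive, but it need not be transitive. Call $i$ and $i'$ \emph{incomparable in round $t$} if neither $i\preceq_t i'$ nor $i'\preceq_t i$ holds.

\begin{lemma}\label{lem:compare}
Fix $t\in[T]$. Independently of $x$, draw $i$ uniformly from $[n]$ and $i'$ uniformly from $B_t(i)$. The probability that $x\in G$ and that $i,i'$ are incomparable in round $t$ is at most $10\beta^4$.
\end{lemma}

\begin{proof}
Call this probability $\sigma$. Draw also a uniform link $(j,j')$ of the round-$t$ graph from $B_{t-1}(i)$ to $B_{t-1}(i')$. Let $H$ be the event that
\[
x\in G,\qquad j\in D_{t-1}(x,i)\setminus D_t(x,i'),\qquad j'\in D_{t-1}(x,i')\setminus D_t(x,i).
\]
Property (A) gives $\Pr[H]\ge\sigma\beta^2/2$.

On $H$ we have $i\ne i'$, and condition (b) of Lemma~\ref{lem:plane} holds. Since $x$ is independent of $i$, $i'$ and the link, that lemma bounds by $\delta$ the probability that $H$ and condition (a) both hold. Given $x$ and $i$, the block $B_{t-1}(i')$ is uniform among the level-$(t-1)$ blocks in $B_t(i)$. So the link is uniform among all links with first end in $B_{t-1}(i)$. Thus, given $x$, $i$ and $j$, the number $e$ of this end is uniform in $[E_t]$. By Lemma~\ref{lem:label}, the probability that $H$ holds and (a) fails at the first end is at most $2\delta$. The same bound holds at the second end, by conditioning on $i'$ instead. Hence $\Pr[H]\le5\delta$, and $\sigma\le10\delta/\beta^2=10\beta^4$.
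\end{proof}

Let $Z(x)$ be the set of stations $i$ that, in some round $t$, are incomparable with more than $\beta^2|B_t(i)|$ members of $B_t(i)$. Call $x$ \emph{good} if $x\in G$ and $|Z(x)|\le\beta n$. Lemma~\ref{lem:compare} and Markov's inequality give $\E[1_G(x)\,|Z(x)|]\le10T\beta^2n$. A second use of Markov's inequality gives
\begin{equation}\label{eq:good}
\Pr[x\in G\text{ and $x$ is not good}]\le10T\beta\le20h^{-2}.
\end{equation}
We now come to the combinatorial core of the proof. It is essential that the losses at successive levels add, and do not multiply.

\begin{lemma}\label{lem:order}
If $x$ is good, there is an order of the stations such that $j\in D_T(x,i)$ for all but $(\kappa+3)h^{-2}n^2$ of the pairs in which $i$ precedes $j$.
\end{lemma}

\begin{proof}
We omit $x$ from the notation. Call a set $A$ of stations \emph{$t$-sparse} if
\[
|D_t(i)\cap B_t(i)\cap A|\le\beta|B_t(i)|\qquad\text{for every }i\in A.
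\]
Subsets of a $t$-sparse set are $t$-sparse.

\emph{Step 1: a small dominating set.} Let $1\le t\le L$, let $B$ be a level-$t$ block, and let $A\subseteq B\setminus Z$ be nonempty. We claim that there are $i_1,\dots,i_k\in A$, with $1\le k\le\kappa$, and a $(t-1)$-sparse set $A^\circ\subseteq A$ such that
\begin{equation}\label{eq:cover}
\Bigl|A\setminus\bigcup_{l=1}^kD_t(i_l)\Bigr|\le|A^\circ|+2\beta|B|.
\end{equation}
If $t=L$, we claim in addition that the $i_l$ are pairwise comparable in every round after $L$.

Start with $R=A$. Say that $i$ \emph{yields} to $i'$ if $i\preceq_t i'$ or if the two are incomparable in round $t$. Every station yields to itself, and of any two stations at least one yields to the other. By averaging, there is a member of $R$ to which at least half of $R$ yields. Take it as the next $i_l$, and delete from $R$ all stations that yield to it. If $t=L$, delete also all stations that are incomparable with it in a later round, which ensures the additional claim. Stop when $R$ is empty or after $\kappa$ choices.

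At the end, $|R|\le2^{-\kappa}|B|=\beta|B|$. No $i_l$ lies in $Z$, so at most $\kappa T\beta^2|B|\le\beta|B|$ stations were deleted for incomparability. Hence all but $2\beta|B|$ members $i$ of $A$ satisfy $i\preceq_t i_l$ for some $l$. Let $A^\circ$ consist of those that do so and lie outside $\bigcup_lD_t(i_l)$. Then Eq.~\eqref{eq:cover} holds. If $i\in A^\circ$ and $i\preceq_t i_l$, then
\[
D_{t-1}(i)\cap B_{t-1}(i)\cap A^\circ\subseteq\bigl(D_{t-1}(i)\cap B_{t-1}(i)\bigr)\setminus D_t(i_l).
\]
By Eq.~\eqref{eq:prec}, the set $A^\circ$ is $(t-1)$-sparse.

\emph{Step 2: sparse sets are small.} For $0\le t\le L$ and every level-$t$ block $B$, we claim that each $t$-sparse set $A\subseteq B\setminus Z$ satisfies
\begin{equation}\label{eq:sparse}
|A|\le t(\kappa+2)\beta|B|.
\end{equation}
For $t=0$ the set is empty, because $i\in D_0(i)$ and $\beta<1$. For $t\ge1$ and nonempty $A$, apply Step~1. The induction hypothesis, used in each level-$(t-1)$ block inside $B$, gives $|A^\circ|\le(t-1)(\kappa+2)\beta|B|$. Since $A$ is $t$-sparse, each $D_t(i_l)$ contains at most $\beta|B|$ members of $A$. Equation~\eqref{eq:cover} now gives Eq.~\eqref{eq:sparse}.

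\emph{Step 3: a single dominating station.} We claim that every nonempty $A\subseteq[n]\setminus Z$ contains a station $i^*$ with
\begin{equation}\label{eq:leader}
|A\setminus D_T(i^*)|\le L(\kappa+2)\beta n.
\end{equation}
Apply Step~1 with $t=L$, and bound $|A^\circ|$ by Step~2 in each level-$(L-1)$ block. The sets $D_L(i_1),\dots,D_L(i_k)$ then cover all but $[(L-1)(\kappa+2)+2]\beta n$ members of $A$.

Put $v_1=i_1$. For $l=2,\dots,k$, the stations $v_{l-1}$ and $i_l$ are comparable in round $t=L+l-1\le T$. Let $v_l$ be one of the two, chosen so that the other is $\preceq_t v_l$. The only level-$(t-1)$ block is $[n]$. So $D_t(v_l)$ contains all but $\beta n$ members of $D_{t-1}(v_{l-1})\cup D_{t-1}(i_l)$. By induction, $D_{L+l-1}(v_l)$ contains all but $(l-1)\beta n$ members of $D_L(i_1)\cup\dots\cup D_L(i_l)$. Thus $i^*=v_k$ satisfies Eq.~\eqref{eq:leader}.

\emph{Step 4: the order.} Start with $A=[n]\setminus Z$. Place the station $i^*$ of Step~3 next in the order, delete it from $A$, and repeat until $A$ is empty. Place the stations of $Z$ last. A pair with $i$ before $j$ and $j\notin D_T(i)$ either has $j\in Z$ or is counted in Eq.~\eqref{eq:leader}. There are at most $\beta n^2+L(\kappa+2)\beta n^2\le(\kappa+3)h^{-2}n^2$ such pairs.
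\end{proof}

It remains to pass from functions to models with random responses. We must do so without losing a constant factor in the influences.

\begin{lemma}\label{lem:clocks}
For every model $M$ there is a random function $f$, jointly distributed with $\lambda$, with the following properties. Given $\lambda$, for each $x$ the value $f(x)$ has distribution $\prod_jp_j(\cdot|x,\lambda)$. For uniform $x$ independent of $(\lambda,f)$, and for all $i\ne j$,
\begin{equation}\label{eq:clocks}
\Pr[j\in D_T(x,i)]\le C_{i\to j}(M)+3\beta^2.
\end{equation}
\end{lemma}

\begin{proof}
Take independent exponential variables $\xi_{j,\alpha}$ of mean one, for each station $j$ and each possible outcome $\alpha$. Let $f_j(x)$ be the outcome that minimizes $\xi_{j,\alpha}/p_j(\alpha|x,\lambda)$. The minimizer has distribution $p_j(\cdot|x,\lambda)$, independently for different $j$, and the minimum is exponential with mean one.

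Put $\theta=\beta^2$, so that $\delta=\theta^3$. Fix $\lambda$ and an $i$-line, and let $x$ be uniform on this line. Write $p_x=p_j(\cdot|x,\lambda)$, and let $\bar p$ be the average of $p_x$ over the line. If $j\in D_T(x,i)$, then $\alpha=f_j(x)$ satisfies at least one of the following conditions.
\begin{enumerate}
\item $\bar p(\alpha)<\theta p_x(\alpha)$. The set of such outcomes has $\bar p$-measure at most $\theta$, and so $p_x$-measure at most $\theta+\|p_x-\bar p\|$. By convexity, the average of $\|p_x-\bar p\|$ over $x$, the line and $\lambda$ is at most $C_{i\to j}(M)$.
\item $\xi_{j,\alpha}/p_x(\alpha)>1/\theta$. This has probability $e^{-1/\theta}\le\theta$.
\item $\xi_{j,\alpha}\le\bar p(\alpha)/\theta^2$, and $f_j$ is $\delta$-rare at $(x,i)$. The set of outcomes satisfying this inequality is the same at all points of the line, and its expected size is at most $\theta^{-2}$. Each of its members occurs as a $\delta$-rare value on a fraction at most $\delta$ of the line. So this case has probability at most $\delta\theta^{-2}=\theta$.
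\end{enumerate}
Adding the three bounds proves Eq.~\eqref{eq:clocks}.
\end{proof}

We can now assemble the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the experiment of Section~\ref{sec:exp}. Lemma~\ref{lem:size} gives the bounds on its size. Given a model $M$, draw $(\lambda,f)$ as in Lemma~\ref{lem:clocks}, and draw an independent uniform $x$. Applying the responses cannot increase total variation distance. So the distribution of $(f(x),x)$ is within $\MD(M)$ of $\Pr(a,x|M)$, and hence within $\TVD(M)+\MD(M)$ of $F(a,x)$. By Lemma~\ref{lem:size}, the pair is valid with probability at least $\omega-h^{-2}$. Equation~\eqref{eq:good} holds for every $f$. Therefore $x$ is good for $f$ with probability
\begin{equation}\label{eq:mu}
\mu\ge\omega-21h^{-2}.
\end{equation}

If $M$ is deterministic, then $f$ is its response function for the given $\lambda$. Part (ii) follows from Eq.~\eqref{eq:mu} and Lemma~\ref{lem:order}, because $21h^{-2}$, $(\kappa+3)h^{-2}$ and $\delta$ are all at most $1/\log n$ for large $n$.

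For part (i), fix an order $\pi(f,x)$ as in Lemma~\ref{lem:order} for each of the finitely many pairs $(f,x)$ with $x$ good for $f$. Let $\Pi\in\mathcal L_n$ be the expectation of $\Pi^{\pi(f,x)}$ conditioned on $x$ being good. If $\mu=0$, take any $\Pi\in\mathcal L_n$. Let $\epsilon_{ij}$ be the probability that $x$ is good, that $i$ precedes $j$ in $\pi(f,x)$, and that $j\notin D_T(x,i)$. Lemma~\ref{lem:order} gives $\sum_{i\ne j}\epsilon_{ij}\le(\kappa+3)h^{-2}n^2$. Equations~\eqref{eq:clocks} and~\eqref{eq:mu} give
\[
\omega\,\Pi_{ij}\le\mu\,\Pi_{ij}+21h^{-2}
\le\Pr[j\in D_T(x,i)]+\epsilon_{ij}+21h^{-2}
\le C_{i\to j}(M)+\epsilon_{ij}+22h^{-2}.
\]
Summing over pairs bounds the left side of Eq.~\eqref{eq:main} by $(\kappa+25)h^{-2}n^2$. Since $\kappa=3\log h$ and $h\ge\log n$, this is at most $n^2/\log n$ for large $n$.
\end{proof}

\end{document}
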